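\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\X}{\mathbb X}
\newcommand{\U}{\mathbb U}
\newcommand{\one}{\mathbf 1}
\newcommand{\Xt}{\tilde{\mathbf X}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Short Proofs for Data-Driven Small-Gain Stabilization\\
of Linear Infinite Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the two main results of Zaker, Mironchenko, Nejati and
Lavaei on infinite networks of unknown linear subsystems with known couplings.
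The first states that, under a quadratic noise bound, any solution of a
data-based linear matrix inequality yields an exponential input-to-state
stability (eISS) control Lyapunov function and a controller for a subsystem.
It follows by evaluating the inequality at one vector and completing a square.
The second composes these functions into a certificate of uniform global
exponential stability, given bounded network, feedback and gain operators,
uniform bounds on the local constants, and a spectral small-gain condition.
It follows from a finite telescoping sum and the product rule. All original
constants are retained, and the only spectral theory used is Gelfand's formula.
\end{abstract}

\section{Introduction}

A network whose size is large or unknown is often modeled by countably many
finite-dimensional subsystems. Its stabilization can then be split into two
tasks. One first makes each subsystem input-to-state stable (ISS) with respect
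to its neighbors \citep{Son08}, and then checks that the resulting gains are
small enough. \citet{ZMNLa} carry out this program for linear subsystems known
only through noisy data. Their Theorem~2 obtains a local Lyapunov function and
controller from a linear matrix inequality (LMI), and their Theorem~3 combines
these into a Lyapunov function and controller for the network.

LMIs of this kind arise from the matrix S-lemma \citep{vWCM22} and from
Petersen's lemma \citep{BDT22}. The proof in \citet{ZMNLa} follows this line. It
rewrites the Lyapunov function, its derivative and the noise bound as three block
quadratic forms in the unknown matrices, and joins them by the S-procedure.

For the compositional step, \citet{ZMNLa} omit the proof and refer to
\citet[Theorem~4.1]{ZMNLb}. The underlying small-gain theorem is due to
\citet{KMSNZ21}, who extended the finite-network result of \citet{DIW11}. Their
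argument, also presented by \citet[Lemma~IV.4 and Theorem~V.1]{NMKZ20}, covers
nonlinear subsystems. It obtains weights from the spectral theory of positive
operators, initially assuming that the decay rates are bounded above. It then
integrates the local Dini derivative estimates and sums them by the
Fubini--Tonelli theorem. A short route to such weights is the Neumann series in
\citet[Proposition~3.10]{GM21}, which is the closest precedent for our
construction.

\textbf{Contribution.} We prove both theorems of \citet{ZMNLa}, in their setting
and with their constants, without invoking an S-lemma or a small-gain theorem.
The local proof is one substitution and one completed square. It is the
elementary direction of the S-procedure carried out directly, and the substituted
vector is implicit in the original proof. The saving is that none of the three
block forms has to be built. The larger saving is at the network level. Our
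weights are the column sums of a \emph{finite} geometric sum, a truncation of the
Neumann series that is familiar from the construction of norms adapted to an
operator \citep[cf.][]{Hol68}. We form this sum after dividing the columns of the
gain matrix, instead of its rows, by the decay rates, so no upper bound on these
rates is ever needed. Finally, in the linear setting the composite function is a
bounded quadratic form on a Hilbert space, and the product rule replaces the
integration argument.

\textbf{Notation.} We write $\N^+=\{1,2,\dots\}$. The Euclidean and $\ell^2$
norms are $|\cdot|_2$, and $\|\cdot\|_2$ is the induced norm. The symbols $\succ$
and $\preceq$ refer to the semidefinite order on symmetric matrices, $\star$ is a
block determined by symmetry, and $I$ is the identity. Sequences are compared
entrywise, and $\one=(1,1,\dots)^\top$. An infinite matrix $T=(t_{ij})$ has
operator norm $\|T\|_{1,1}=\sup_j\sum_i|t_{ij}|$ on $\ell^1$. When this is
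finite, Gelfand's formula gives the spectral radius as
$r(T)=\lim_{k\to\infty}\|T^k\|_{1,1}^{1/k}$.

\section{Preliminaries}

The setting below is that of \citet{ZMNLa}.

\subsection{Finite Subsystems}

\begin{defn}
For $i\in\N^+$, the \emph{subsystem} $\Omega_i$ is
\begin{equation}\label{eq:sub}
\dot x_i=A_ix_i+B_iu_i+D_iw_i,
\end{equation}
with state $x_i\in\R^{n_i}$, control $u_i\in\R^{m_i}$ and internal input
$w_i\in\prod_{j\in\mathcal N_i}\R^{n_j}$, where
$\mathcal N_i\subset\N^+\setminus\{i\}$ is a finite set of neighbors.
\end{defn}

Of the three matrices, only $D_i$ is available for the design.

\subsection{Infinite Networks}

\begin{defn}
Let $\X$ and $\U$ be the Hilbert spaces of square-summable sequences
$x=(x_i)_{i\in\N^+}$ and $u=(u_i)_{i\in\N^+}$. Setting
$w_i=(x_j)_{j\in\mathcal N_i}$ in~\eqref{eq:sub} for every $i$ gives the
\emph{infinite network} $\Omega$, written $\dot x=Ax+Bu$.
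\end{defn}

As in \citet[Section~2.2]{ZMNLa}, the operators $A:\X\to\X$ and $B:\U\to\X$ are
assumed to be bounded, and a linear feedback $u=Kx$ is \emph{admissible} if
$K:\X\to\U$ is bounded. The closed loop $\Omega_K$ then has the continuously
differentiable solutions $x(t)=e^{(A+BK)t}x(0)$.

\subsection{UGES Property}

\begin{defn}
The closed loop is \emph{uniformly globally exponentially stable} (UGES) if, for
some $M,\mu>0$, every solution satisfies $|x(t)|_2\le Me^{-\mu t}|x(0)|_2$ for
all $t\ge0$.
\end{defn}

\begin{defn}
A continuous $V:\X\to\R$ is a \emph{control Lyapunov function} (CLF) if, for some
admissible feedback and some $\underline\alpha,\overline\alpha,\kappa>0$,
\begin{equation}\label{eq:clf}
\underline\alpha|x|_2^2\le V(x)\le\overline\alpha|x|_2^2,\qquad
\dot V(x)\le-\kappa V(x)\qquad\text{for all }x\in\X.
\end{equation}
Here $\dot V(x)$ is the upper right Dini derivative, at $t=0$, of $V$ along the
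closed-loop solution from $x$.
\end{defn}

\begin{defn}
A continuously differentiable $V_i:\R^{n_i}\to\R$ is an \emph{eISS control
Lyapunov function}, with constants
$\underline\alpha_i,\overline\alpha_i,\kappa_i>0$ and $\rho_i\ge0$, if for each
$x_i$ there is $u_i$ such that, for all $w_i$,
\begin{subequations}
\begin{gather}
\underline\alpha_i|x_i|_2^2\le V_i(x_i)\le\overline\alpha_i|x_i|_2^2,
\label{eq:iss1}\\
\mathcal LV_i:=\frac{\partial V_i}{\partial x_i}(A_ix_i+B_iu_i+D_iw_i)
\le-\kappa_iV_i(x_i)+\rho_i|w_i|_2^2.\label{eq:iss2}
\end{gather}
\end{subequations}
\end{defn}

\section{Main Results}

\subsection{Data-Driven Approach}

Let the columns of $\mathbf X_i$, $\mathbf U_i$ and $\mathbf W_i$ be the values
of $x_i$, $u_i$ and $w_i$ at the times $t_k=t_0+k\tau$, $0\le k<N$, of one
experiment. Let $\mathbf X_i^{\mathrm d}$ have the columns
$(x_i(t_{k+1})-x_i(t_k))/\tau$. The true derivatives at the sampling times form
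the matrix $\mathbf X_i^{\mathrm d}+\mathcal E_i$, where the error $\mathcal E_i$
is unknown. With
\[
S_i=[A_i\ \ B_i],\qquad
Q_i=\begin{bmatrix}\mathbf X_i\\ \mathbf U_i\end{bmatrix},\qquad
\Xt_i=\mathbf X_i^{\mathrm d}-D_i\mathbf W_i,
\]
equation~\eqref{eq:sub} at the sampling times reads
\begin{equation}\label{eq:data}
S_iQ_i-\Xt_i=\mathcal E_i.
\end{equation}

\begin{assum}\label{as:noise}
A matrix $\Psi_i$ with $\mathcal E_i\mathcal E_i^\top\preceq\Psi_i\Psi_i^\top$ is
known.
\end{assum}

\begin{assum}\label{as:lmi}
There are $\kappa_i,\vartheta_i>0$, $\gamma_i\ge0$, $K_i\in\R^{m_i\times n_i}$
and $\Lambda_i\succ0$ such that
\begin{equation}\label{eq:lmi}
\begin{bmatrix}
(\vartheta_i+\kappa_i)\Lambda_i-\gamma_i(\Xt_i\Xt_i^\top-\Psi_i\Psi_i^\top)
&\ \ [\Lambda_i\ \ K_i^\top]+\gamma_i\Xt_iQ_i^\top\\[2pt]
\star&-\gamma_iQ_iQ_i^\top
\end{bmatrix}\preceq0.
\end{equation}
\end{assum}

\begin{thm}[{\citealp[Theorem~2]{ZMNLa}}]\label{thm:local}
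Let Assumptions~\ref{as:noise} and~\ref{as:lmi} hold for $\Omega_i$, and put
$P_i=\Lambda_i^{-1}$. Then $V_i(x_i)=x_i^\top P_ix_i$ is an eISS control Lyapunov
function with controller $u_i=K_iP_ix_i$, rate $\kappa_i$, and
\[
\underline\alpha_i=\lambda_{\min}(P_i),\qquad
\overline\alpha_i=\lambda_{\max}(P_i),\qquad
\rho_i=\|\sqrt{P_i}\|_2^2\,\|D_i\|_2^2/\vartheta_i.
\]
The controlled subsystem is eISS: for every measurable, locally essentially
bounded $w_i$ and all $t\ge0$,
\begin{equation}\label{eq:eiss}
\underline\alpha_i|x_i(t)|_2^2\le\overline\alpha_ie^{-\kappa_it}|x_i(0)|_2^2
+\frac{\rho_i}{\kappa_i}\esssup_{0\le s\le t}|w_i(s)|_2^2.
\end{equation}
\end{thm}

All proofs are in the Appendix.

\begin{rem}\label{rem:gain}
No rank condition on $Q_i$ is involved. The proof also gives~\eqref{eq:iss2} with
the gain $\|\sqrt{P_i}D_i\|_2^2/\vartheta_i\le\rho_i$, which may replace $\rho_i$
in everything that follows.
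\end{rem}

\subsection{Infinite-Dimensional Compositional Reasoning}

Suppose that Theorem~\ref{thm:local} applies to every subsystem. Let
$\delta_{ij}=\rho_i/\underline\alpha_j$ if $j\in\mathcal N_i$ and $\delta_{ij}=0$
otherwise, and put
\[
\Delta=(\delta_{ij})_{i,j\in\N^+},\qquad \mathcal K=\diag(\kappa_i),\qquad
\Phi=\mathcal K^{-1}\Delta.
\]
The uniformity and small-gain conditions are
\begin{gather}
\underline\xi:=\inf_i\underline\alpha_i>0,\qquad
\overline\xi:=\sup_i\overline\alpha_i<\infty,\qquad
\underline\kappa:=\inf_i\kappa_i>0,\label{eq:unif}\\
\|\Delta\|_{1,1}<\infty,\qquad r(\Phi)<1.\label{eq:sgc}
\end{gather}
In particular, $\Delta$, $\mathcal K^{-1}$ and $\Phi$ are bounded on $\ell^1$.
The original statement also lists $\sup_i\rho_i<\infty$, which we do not use.

\begin{thm}[{\citealp[Theorem~3]{ZMNLa}}]\label{thm:net}
Let Assumptions~\ref{as:noise} and~\ref{as:lmi} hold for every subsystem of
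$\Omega$, let \eqref{eq:unif} and~\eqref{eq:sgc} hold, and let the decentralized
feedback $K=\diag(K_iP_i)$ be admissible. Then for every $\epsilon>0$ there are
weights $\eta_i$, with $\underline\eta:=\inf_i\eta_i\ge1$ and
$\overline\eta:=\sup_i\eta_i<\infty$, and a constant $\kappa_\infty>0$ with
\[
\kappa_\infty\ge(1-r(\Phi))\underline\kappa-\epsilon,
\]
such that $V(x)=\sum_i\eta_iV_i(x_i)$ is a CLF under $K$, with
$\underline\alpha=\underline\eta\,\underline\xi$,
$\overline\alpha=\overline\eta\,\overline\xi$ and $\kappa=\kappa_\infty$. The
closed loop $\Omega_K$ is UGES with
$M=\sqrt{\overline\alpha/\underline\alpha}$ and $\mu=\kappa_\infty/2$.
\end{thm}

Boundedness of $K$ belongs to the standing well-posedness assumption of
\citet[Section~2.2]{ZMNLa}. We list it explicitly because it does not follow from
the other hypotheses (see Example~\ref{ex:unb}). The estimates themselves survive
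without it, as the next supplement shows. Neither theorem depends on it.

\begin{prop}\label{prop:unb}
Assume the hypotheses of Theorem~\ref{thm:net} other than admissibility of $K$.
Then there is a strongly continuous semigroup on $\X$ whose orbits solve the
closed-loop equations componentwise. Along these orbits, \eqref{eq:clf} and the
UGES estimate hold with the same $V$ and the same constants.
\end{prop}

\section{Examples}

\begin{exmp}
Consider the chain of pendulums in \citet[Section~4]{ZMNLa}, taking the LMI
solution reported there as given. It has $\kappa_i=1$, $\vartheta_i=2$,
$\underline\alpha_i\approx453.44$ and $\|\Delta\|_{1,1}\le0.9681$. The proof of
Theorem~\ref{thm:net} applies with $\lambda=0.9681$ and $q=1$, so the unweighted
sum $\sum_iV_i$ is a CLF with rate $0.0319$.

Remark~\ref{rem:gain} improves this rate. Each $D_i$ has at most two nonzero
entries, which equal $4/27$ and lie in the second row, and
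$(P_i)_{22}\approx2470.35$. Hence
$\|\sqrt{P_i}D_i\|_2^2/\vartheta_i\le(4/27)^2(P_i)_{22}<54.3$. Since each
subsystem affects at most two others, these gains give $\|\Delta\|_{1,1}<0.24$.
The same function and controller therefore have rate $0.76$.
\end{exmp}

\begin{exmp}\label{ex:unb}
Take the scalar subsystems $\dot x_i=u_i/i$ with $D_i=0$, so that $A=0$ and $B$
is bounded. Apply $u_i\equiv i$ from $x_i(0)=0$, with $t_0=0$, $\tau=1$ and
$N=2$. Then $\mathbf X_i=[0\ \ 1]$, $\mathbf U_i=[i\ \ i]$, $\Xt_i=[1\ \ 1]$ and
$\mathcal E_i=0$. Choose $\Psi_i=0$, $\Lambda_i=\kappa_i=\vartheta_i=1$,
$K_i=-2i$ and $\gamma_i=9$. Every vector of $\R^3$ can be written as
$(y,\,d-c,\,(y+c)/i)$, and there the quadratic form of~\eqref{eq:lmi} equals
\[
-(y+3c)^2-(y-d)^2-8d^2\le0.
\]
Thus both assumptions hold, as do \eqref{eq:unif} and~\eqref{eq:sgc}, with
$\Delta=0$. However, $K=\diag(-2i)$ is unbounded. In fact, no admissible feedback
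$K'$ makes this network UGES. If one did, the solution from the $i$th unit vector
would give $1\le\int_0^\infty|\dot x_i|\,dt\le M\|K'\|_2/(\mu i)$, which fails
for large $i$.
\end{exmp}

\section*{Appendix}

\noindent\textbf{Proof of Theorem~\ref{thm:local}.}
We drop the index $i$. The bounds~\eqref{eq:iss1} are the eigenvalue bounds for
$P$. Inequality~\eqref{eq:lmi} says that, for all vectors $y$ and $z$,
\[
(\vartheta+\kappa)\,y^\top\Lambda y
+2z^\top\begin{bmatrix}\Lambda y\\ Ky\end{bmatrix}
\le\gamma\bigl(|Q^\top z-\Xt^\top y|_2^2-|\Psi^\top y|_2^2\bigr).
\]
Take $y=Px$ and $z=S^\top y$, so that $\Lambda y=x$ and $Ky=u$.
By~\eqref{eq:data}, $Q^\top z-\Xt^\top y=\mathcal E^\top y$, so the right side is
nonpositive by Assumption~\ref{as:noise}. Thus
\[
(\vartheta+\kappa)V(x)+2x^\top P(Ax+Bu)\le0.
\]
Expanding $|\sqrt P(\vartheta x-Dw)|_2^2\ge0$ gives
\[
-\vartheta V(x)+2x^\top PDw\le\vartheta^{-1}|\sqrt PDw|_2^2\le\rho|w|_2^2.
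\]
The sum of the last two displays is~\eqref{eq:iss2}. Multiplying it by
$e^{\kappa t}$ and integrating along a solution
gives~\eqref{eq:eiss}.\hfill$\blacksquare$

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:net}.}
\emph{Weights.} Choose $\lambda\in(r(\Phi),1)$ with
$(\lambda-r(\Phi))\underline\kappa\le\epsilon$. Then
$\kappa_\infty:=(1-\lambda)\underline\kappa$ is positive and has the required
lower bound. The matrix $T:=\lambda^{-1}\Delta\mathcal K^{-1}$ has nonnegative
entries, and $T^q=\lambda^{-q}\Delta\Phi^{q-1}\mathcal K^{-1}$ tends to zero in
norm by Gelfand's formula. Fix $q\ge1$ with $\|T^q\|_{1,1}\le1$, that is,
$\one^\top T^q\le\one^\top$, and set
\[
\eta^\top:=\one^\top(I+T+\dots+T^{q-1}).
\]
Then $1\le\eta_i\le\sum_{k=0}^{q-1}\|T^k\|_{1,1}$. Telescoping gives
$\eta^\top T-\eta^\top=\one^\top T^q-\one^\top\le0$, which means
\begin{equation}\label{eq:weights}
\sum_i\eta_i\delta_{ij}\le\lambda\kappa_j\eta_j\qquad\text{for all }j\in\N^+.
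\end{equation}

\emph{Decay.} We have $V(x)=\langle x,\Pi x\rangle$, where $\Pi=\diag(\eta_iP_i)$
is bounded and self-adjoint on $\X$. So $V$ is smooth, and
summing~\eqref{eq:iss1} gives
$\underline\eta\,\underline\xi|x|_2^2\le V(x)\le
\overline\eta\,\overline\xi|x|_2^2$. Write $v_i=V_i(x_i)$. By~\eqref{eq:iss1},
$\rho_i|w_i|_2^2=\rho_i\sum_{j\in\mathcal N_i}|x_j|_2^2\le\sum_j\delta_{ij}v_j$.
Along any closed-loop solution that is differentiable in $\X$, the product rule,
\eqref{eq:iss2} and~\eqref{eq:weights} give
\begin{align*}
\dot V=2\langle\Pi x,\dot x\rangle=\sum_i\eta_i\,\mathcal LV_i
&\le-\sum_j\kappa_j\eta_jv_j+\sum_{i,j}\eta_i\delta_{ij}v_j\\
&\le-(1-\lambda)\sum_j\kappa_j\eta_jv_j\le-\kappa_\infty V.
\end{align*}
All these series converge absolutely. Indeed, $\sum_i\eta_i\mathcal LV_i$ is an
inner product in $\X$, the nonnegative double sum is at most
$\overline\eta\|\Delta\|_{1,1}\overline\xi|x|_2^2$, and the first inequality,
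taken termwise, then bounds $\sum_j\kappa_j\eta_jv_j$. This
proves~\eqref{eq:clf}. It also shows that $e^{\kappa_\infty t}V(x(t))$ is
nonincreasing, so
$\underline\alpha|x(t)|_2^2\le\overline\alpha e^{-\kappa_\infty t}|x(0)|_2^2$,
which is the UGES estimate.\hfill$\blacksquare$

\bigskip
\noindent\textbf{Proof of Proposition~\ref{prop:unb}.}
Let $F_i=A_i+B_iK_iP_i$. By~\eqref{eq:eiss} with $w_i=0$, we have
$\|e^{F_it}\|_2^2\le\overline\xi/\underline\xi$ for all $i$ and $t\ge0$. Hence
$\diag(e^{F_it})$ is a bounded semigroup on $\X$. It is strongly continuous on
finitely supported sequences, and therefore on $\X$. Its generator $G$ satisfies
$(Gx)_i=F_ix_i$ on its dense domain.

The coupling operator $C=A-\diag(A_i)$ is bounded, since $\|A_i\|_2\le\|A\|_2$.
The sum of a generator and a bounded operator is again a generator, with the same
domain \citep[Theorem~III.1.3]{EN00}. So $G+C$ generates a strongly continuous
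semigroup. Its orbits from that domain are continuously differentiable in $\X$
and satisfy $\dot x_i=F_ix_i+D_iw_i$. The preceding proof applies to them
unchanged and gives $V(x(t))\le e^{-\kappa_\infty t}V(x(0))$. By density, this
estimate and the integrated component equations extend to every $x(0)\in\X$. The
estimate implies both the Dini derivative bound in~\eqref{eq:clf} and
UGES.\hfill$\blacksquare$

\end{document}
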